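\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title{The radius needed to find nearly orthogonal neighbors in a dense sample set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error bound of Latr\'emoli\`ere, Narayanappa and Vojt\v{e}chovsk\'y for their Jacobian matrix estimator requires each point of an $\varepsilon$-dense sample in $\R^d$ to have $d$ neighbors, within distance $R\varepsilon$, whose directions have pairwise inner products at most $\alpha/d$ in absolute value. The bound grows linearly with $R$. We study the least $R$ that works for all $\varepsilon$-dense samples when the number of neighbors is unrestricted.

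Away from the boundary of the domain, this radius has order exactly $\sqrt d$ for each fixed $\alpha\in(0,1)$, and order exactly $1/\alpha$ for each fixed $d\ge2$. The first result rests on a theorem about randomly rotated cubes. The second comes from arbitrarily fine nets of the sphere that avoid nearly orthonormal bases, and it has no analog for $d-1$ vectors. At the corners of a cube, order $d/\alpha$ is necessary and sufficient for $\alpha\le1/2$ and small $\varepsilon$.
\end{abstract}

\section{Introduction}

\subsection{The problem}

In \cite{LNV}, a neural network $\widehat J$ learns the Jacobian matrix $J$ of a function $F:U\to\R^c$ from difference quotients between neighboring points of an $\varepsilon$-dense sample $X\subseteq U\subseteq\R^d$. The convergence theorem of \cite{LNV} bounds the uniform error by $C_J\varepsilon$, with
\begin{equation}\label{Eq:CJ}
 C_J=L+L'+\frac{d}{\sqrt{1-\alpha}}\Bigl(1+\frac{LR}{2}\Bigr).
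\end{equation}
Here $L$ bounds the Hessians of the coordinates of $F$ and $L'$ is a Lipschitz constant of $\widehat J$. The parameters $R>0$ and $0<\alpha<1$ come from Assumption 3(ii) of \cite{LNV}: every $x\in X$ must have neighbors $u_1,\dots,u_d\in X$ within distance $R\varepsilon$ such that
\begin{equation}\label{Eq:Orth}
 \frac{|\ip{u_i-x}{u_j-x}|}{\|u_i-x\|\,\|u_j-x\|}\le\frac{\alpha}{d}
 \qquad(i\ne j).
\end{equation}
A remark in \cite{LNV} asserts that a suitable $R$ exists if the domain is large and all sample points are admitted as neighbors. No value is given, so the true size of \eqref{Eq:CJ} is left open.

We ask how small $R$ can be. Throughout, $d\ge2$. To separate the geometry of the sample from that of the boundary, we rescale to $\varepsilon=1$ and let $R(d,\alpha)$ be the infimum of all $R$ such that \eqref{Eq:Orth} can be satisfied at every point of every closed $1$-dense subset of $\R^d$.

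\subsection{The results}

Two upper bounds are routine. Moving the vectors of a dilated orthonormal basis to nearby sample points gives $R(d,\alpha)=O(d/\alpha)$. Choosing that basis at random gives $O(\sqrt{d\log d}/\alpha)$. We prove that
\begin{equation}\label{Eq:Main}
 \max\Bigl\{\sqrt{\frac d2},\ \frac{1}{300\,d^6\alpha}\Bigr\}
 \le R(d,\alpha)\le \frac{C\sqrt d}{\alpha}
\end{equation}
with an absolute constant $C$. This determines the order of growth in either parameter when the other is fixed. It does not determine the joint order. The two main ingredients are:
\begin{itemize}
\item A $\frac1{25}$-separated set of $e^{2n}$ points in the unit ball of $\R^n$ meets a randomly rotated centered cube of side $O(1/\sqrt n)$, except with probability at most $1/(4n)$ (Theorem \ref{Th:Cube}). A single unit vector needs a side of order $\sqrt{\log n/n}$.
\item For every $\delta\le1$ there is a $\delta$-net of the sphere in which any $d$ vectors include two with inner product at least $\delta/(300d^7)$ in absolute value (Theorem \ref{Th:Net}). In fixed dimension, a search through all $d$-tuples may therefore gain only a constant factor over the bound obtained by rounding one orthonormal basis.
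\end{itemize}

We also show that $d-1$ vectors can always be found with a power saving in $\delta$, and that the corners of a cube force $C_J\ge Ld^2/6$ for some $\varepsilon$-dense samples.

\section{Related results}

\subsection{Derivatives from scattered points}

Error bounds for gradients computed from difference quotients usually involve the smallest singular value of the matrix of directions \cite{CSV,DNNR}. In that literature the points are either chosen by the user or assumed to be well placed. In our problem they have to be found in a given set.

\subsection{Selecting well-conditioned vectors}

Restricted invertibility \cite{BT,NY} extracts well-conditioned subsystems from general systems of vectors. Its dimension-free bounds concern a proportion of $d$ vectors, and they do not give inner products of order $1/d$. Dong and Rudelson \cite{DR} find complete bases with bounded condition number among exponentially many independent random vectors. Our sets are not random, and Proposition \ref{Pr:Slab} shows that density at a fixed scale does not suffice for \eqref{Eq:Orth}.

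\subsection{Sets that avoid orthonormal bases}

The closest geometric result is that of Zakharov \cite{Zakharov}: a subset of the sphere whose normalized measure exceeds an absolute constant $c_0<1$ contains an orthonormal basis. The thin neighborhoods of nets that matter here can have very small measure.

The sum of a quadratic form over an orthonormal basis is its trace, a fact central to Gleason's theorem \cite{Gleason}. Reducing a quadratic identity modulo $1$ to exclude a configuration is a known device in Euclidean Ramsey theory \cite{Erdos,Bourgain}. We combine the two in Theorem \ref{Th:Net}. The new difficulty is that equally spaced level sets leave large holes around the critical points of the form. The counting argument for $d-1$ vectors is in the spirit of \cite{Bourgain}.

\subsection{Intersections of random slabs}

Imposing random constraints one at a time, and bounding the lower tail of the surviving fraction, is a method from the theory of the perceptron. Talagrand \cite{Talagrand} developed it for half-spaces, and Nakajima and Sun \cite{NS} treat general constraints on the discrete cube. We follow this method. Those works assume independent constraints, whereas the last vector of an orthonormal basis is determined up to sign by the others. We deal with the late constraints by means of the Haar wavelet matrix, whose bounded absolute row sums were used by Olevski\u{\i} \cite{Olevskii} to construct bounded orthonormal systems.

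\medskip

We are not aware of earlier estimates for $R(d,\alpha)$ beyond the routine ones above.

\section{Preliminaries}

\subsection{Dense sets, nets and coherence}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $y(l)$ for the $l$th coordinate of $y$, and $e_1,\dots,e_d$ for the standard basis. The letters $C$ and $a$ denote positive absolute constants that may change from line to line, and $C_d$ may depend on $d$.

A set $X$ is \emph{$\varepsilon$-dense} for $U$ if every point of $U$ is within distance $\varepsilon$ of some point of $X$. It is \emph{$r$-separated} if its points are at mutual distance at least $r$. A \emph{$\delta$-net} is a closed subset of the unit sphere $S^{d-1}$ that is $\delta$-dense for $S^{d-1}$. The cone $\{sx:s\ge0,\ x\in N\}$ over a $\delta$-net $N$ is $1$-dense for the centered ball of radius $1/\delta$.

The \emph{coherence} of a list of nonzero vectors $u_i$ is
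\[
 \mu=\max_{i\ne j}\frac{|\ip{u_i}{u_j}|}{\|u_i\|\,\|u_j\|}.
\]
If the columns of a $d\times d$ matrix $B$ are unit vectors of coherence $\mu$, then
\begin{equation}\label{Eq:Gram}
 \|BB^\top-I\|_F=\|B^\top B-I\|_F\le d\mu.
\end{equation}

Some of our examples are infinite sets. Restricting them to a large ball and passing to a finite subset changes the density parameter arbitrarily little, so they also give finite samples.

\subsection{Tools from probability}

Let $g$ be a standard Gaussian vector in $\R^m$, let $\gamma$ be its law, and let $\Phi$ be the standard normal distribution function. A \emph{random basis} is a uniformly distributed orthonormal basis. We use the following facts; see \cite{LT,Ledoux}, and \cite{DG} for the first inequality in (P4).
\begin{enumerate}
\item[(P1)] \emph{Isoperimetry.} If $\gamma(A)=\Phi(t)$, then the $s$-neighborhood of $A$ has measure at least $\Phi(t+s)$.
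\item[(P2)] \emph{Sudakov minoration.} If $T$ is finite, nonempty and $r$-separated, then $\E\max_{x\in T}\ip gx\ge ar\sqrt{\log|T|}$.
\item[(P3)] $\Prob(\|g\|^2\le m/2)\le e^{-am}$.
\item[(P4)] Let $P$ be the orthogonal projection onto a uniformly random subspace of dimension $m'$, where $m/2\le m'<m$. For a unit vector $x$, $s>0$ and $0<\kappa<(2e)^{-1/2}$,
\begin{gather*}
 \Prob(\|Px\|\le\kappa)\le(2e\kappa^2)^{m/4},\\
 \Prob\bigl(\|Px\|>\sqrt{m'/m}+s\bigr)\le2e^{-ams^2}.
\end{gather*}
\end{enumerate}

\section{Examples and lower bounds}

\subsection{A missing slab}

\begin{proposition}\label{Pr:Slab}
We have $R(d,\alpha)\ge\sqrt{d/(1+\alpha)}$. If $\sqrt{8/d}\le\delta\le1$, there is a $\delta$-net in which any $d$ vectors have coherence at least $\delta^2/8$.
\end{proposition}
\begin{proof}
By \eqref{Eq:Gram}, unit vectors $b_1,\dots,b_d$ of coherence $\mu$ satisfy $\sum_ib_i(1)^2\le1+d\mu$. The set $\{0\}\cup\{y:|y(1)|\ge1\}$ is $1$-dense, and its nonzero points of norm at most $R$ have directions $b$ with $|b(1)|\ge1/R$. Hence \eqref{Eq:Orth} at $x=0$ forces $d/R^2\le1+\alpha$. For the second claim take $\{b\in S^{d-1}:|b(1)|\ge\delta/2\}$, where $\mu\ge\delta^2/4-1/d$.
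\end{proof}

\subsection{A corner of the cube}

All testing functions of \cite{LNV} are defined on cubes. There the boundary raises the required radius from order $\sqrt d$ to order $d$.

\begin{proposition}\label{Pr:Corner}
Let $U=(0,1)^d$ and $\varepsilon<\alpha/(10d)$. Every $\varepsilon$-dense $X\subseteq U$ satisfies \eqref{Eq:Orth} at all its points with $R=6d/\alpha$. For some finite $\varepsilon$-dense $X\subseteq U$, this requires
\[
 R\ge\frac{d\sqrt{1-\alpha}}{3\alpha}.
\]
\end{proposition}
\begin{proof}
Let $\rho=5d/\alpha\ge10$. Given $x\in X$, choose signs so that $x\pm\rho\varepsilon e_i\in U$, and take $u_i\in X$ within $\varepsilon$ of these points. The vectors $u_i-x$ have norm at most $(\rho+1)\varepsilon$ and coherence at most $(2\rho+1)/(\rho-1)^2\le\alpha/d$.

For the lower bound, let $\tau=\varepsilon/(3\sqrt d)$, $x=(\tau,\dots,\tau)$ and
\[
 Y=\{y\in U: y(1)\ge\tau+\varepsilon/3,\ y(l)\ge\tau\text{ for all }l\}.
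\]
Then $Y$ is $(2\varepsilon/3)$-dense for $U$. Let $X$ consist of $x$ and a finite $(\varepsilon/3)$-dense subset of $Y$. Suppose that \eqref{Eq:Orth} holds at $x$, with unit directions $b_1,\dots,b_d$. All their coordinates are nonnegative, and $b_i(1)\ge1/(3R)$.

For $2\le l\le d$, let $i_l$ be an index $i$ maximizing $b_i(l)$. Some index $j$ differs from all the $i_l$, and
\[
 \sum_{l\ge2}b_j(l)^2\le\sum_{l\ge2}b_j(l)b_{i_l}(l)
 \le\sum_{l\ge2}\ip{b_j}{b_{i_l}}\le\alpha.
\]
Thus $b_j(1)\ge\sqrt{1-\alpha}$. For $i\ne j$ we obtain $\alpha/d\ge b_i(1)b_j(1)\ge\sqrt{1-\alpha}/(3R)$.
\end{proof}

\begin{remark}
In a planar triangle with an angle of at most $\pi/3$, the same construction gives a sample point from which all directions have inner products at least $1/2>\alpha/2$. No $R$ works there, however large the triangle is. The remark of \cite{LNV} therefore needs a hypothesis on the shape of $U$.
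\end{remark}

\subsection{Nets that avoid nearly orthonormal bases}

We require the values of a traceless quadratic form to lie near a suitable arithmetic progression, so that $d$ of them cannot add up to zero. To keep the set dense, this requirement must be waived near the eigenvectors. We therefore use two forms, placed so that no nearly orthonormal basis can use both waivers.

\begin{theorem}\label{Th:Net}
For every $d\ge2$ and $0<\delta\le1$ there is a $\delta$-net of $S^{d-1}$ in which any $d$ vectors have coherence at least $\delta/(300d^7)$. Consequently, $R(d,\alpha)\ge1/(300d^6\alpha)$.
\end{theorem}
\begin{proof}
\emph{The two bases.} Choose orthonormal bases $(f_{1,j})_j$ and $(f_{2,j})_j$ with $|\ip{f_{1,i}}{f_{2,j}}|\ge1/d$ for all $i,j$. For $d=2$, let them differ by a rotation through $\pi/4$. For $d\ge3$, take $f_{1,j}=e_j$ and $f_{2,j}=e_j-\frac2d(1,\dots,1)$. For $l=1,2$ and $x\in S^{d-1}$ put
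\[
 D_l(x)=\min_{j,\pm}\|x\pm f_{l,j}\|,\qquad
 Z_l=\Bigl\{x:D_l(x)\le\frac1{3d}\Bigr\}.
\]
Then
\begin{equation}\label{Eq:Cross}
 |\ip xy|\ge\frac1{3d}\qquad(x\in Z_1,\ y\in Z_2).
\end{equation}
Also $Z_1\cap Z_2=\emptyset$. Indeed, in the first basis, a point of $Z_2$ has all coordinates at least $2/(3d)$ in absolute value, while a point of $Z_1$ has one that is at most $1/(3d)$.

\emph{The two forms.} Let
\[
 q_l(x)=\ip{A_lx}{x}=\sum_{j=1}^d\Bigl(j-\frac{d+1}2\Bigr)\ip{x}{f_{l,j}}^2,
\]
with $A_l$ symmetric. We have $\tr A_l=0$, $\|A_l\|\le d/2$ and $\|A_l\|_F\le d^{3/2}/3$. In particular, $q_l$ is $d$-Lipschitz on the sphere. With $p_j=\ip{x}{f_{l,j}}^2$, the spherical gradient $\nabla q_l=2(A_lx-q_l(x)x)$ satisfies
\begin{align}
 \|\nabla q_l(x)\|^2&=2\sum_{i,j}p_ip_j(i-j)^2
 \ge2\Bigl(1-\sum_jp_j^2\Bigr)\notag\\
 &\ge2\bigl(1-\max_j\sqrt{p_j}\bigr)=D_l(x)^2.\label{Eq:Grad}
\end{align}

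\emph{The net.} Put $s_1=\delta/2$, $s_2=\delta/(48d^3)$ and $\lambda_l=6d/s_l$. Let $N$ be the closed set of all $x\in S^{d-1}$ such that, for each $l\in\{1,2\}$, either $x\in Z_l$ or
\begin{equation}\label{Eq:Cong}
 \dist\Bigl(\lambda_lq_l(x),\ \frac1{2d}+\Z\Bigr)\le\frac1{4d}.
\end{equation}

\emph{Density.} Call $y$ \emph{$l$-good} if $D_l(y)\le1/(6d)$ or $\lambda_lq_l(y)\in\frac1{2d}+\Z$. Every point of the sphere is within $s_l$ of an $l$-good point. To see this, follow the gradient of $q_l$ at unit speed for time $s_l$. Either we meet the set $\{D_l\le1/(6d)\}$, or by \eqref{Eq:Grad} the function $\lambda_lq_l$ increases by at least $1$ and so takes a value in $\frac1{2d}+\Z$.

Given $x$, take a $1$-good $y$ within $s_1$ of $x$, and a $2$-good $z$ within $s_2$ of $y$. Since $s_2\le1/(6d)$ and $\lambda_1ds_2=1/(4d)$, the point $z$ lies in $Z_1$ or satisfies \eqref{Eq:Cong} for $l=1$. Thus $z\in N$, and $\|z-x\|\le\delta$.

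\emph{Coherence.} Let $b_1,\dots,b_d\in N$ be the columns of $B$, with coherence $\mu$. If the list meets both $Z_1$ and $Z_2$, then $\mu\ge1/(3d)$ by \eqref{Eq:Cross}. Otherwise there is an $l$ for which every $b_i$ satisfies \eqref{Eq:Cong}. Then $\lambda_l\sum_iq_l(b_i)$ is within $1/4$ of $\frac12+\Z$. Using $\tr A_l=0$ and \eqref{Eq:Gram},
\[
 \frac1{4\lambda_l}\le\Bigl|\sum_iq_l(b_i)\Bigr|
 =\bigl|\tr\bigl(A_l(BB^\top-I)\bigr)\bigr|\le\frac{d^{5/2}\mu}{3}.
\]
As $\lambda_l\le288d^4/\delta$, we get $\mu\ge\delta/(384d^{13/2})\ge\delta/(300d^7)$.

\emph{The radius.} Suppose that $1\le1/\delta<1/(300d^6\alpha)$. The union of the cone over $N$ with $\{y:\|y\|\ge1/\delta\}$ is $1$-dense, and it fails \eqref{Eq:Orth} at $0$ for every $R<1/\delta$. This proves the last claim when $300d^6\alpha<1$. Otherwise the claim follows from Proposition \ref{Pr:Slab}.
\end{proof}

\subsection{The role of the last vector}

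The trace identity needs a complete basis. The next result shows that no other construction can replace it for shorter lists.

\begin{proposition}\label{Pr:Last}
Let $d\ge3$ and $\theta=1/(2d^3)$. If $\delta$ is small enough in terms of $d$, then every $\delta$-net of $S^{d-1}$ contains $d-1$ vectors of coherence at most $2\delta^{1+\theta}$.
\end{proposition}
\begin{proof}
Let $\sigma$ be the uniform probability measure on the sphere and let $\tau=\delta^{1+\theta}\le\delta/3$. Take a maximal $\delta$-separated subset $N$ of the net, and partition the sphere into measurable cells $V_z$, $z\in N$, with $V_z$ within $2\delta$ of $z$. Spread the mass $\sigma(V_z)$ uniformly over the cap of radius $\tau$ around $z$. These caps are disjoint, so the resulting probability density $f$ is at most $M=C_d\delta^{-\theta(d-1)}$, where we take $M\ge1$. The function $h=f-1$ satisfies $|h|\le M$, $\int|h|\,d\sigma\le2$ and
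\begin{equation}\label{Eq:Lip}
 \Bigl|\int h\psi\,d\sigma\Bigr|\le3\delta\operatorname{Lip}(\psi)
\end{equation}
for every Lipschitz function $\psi$.

Let $h(\Gamma)$ be the average of $h$ over a uniformly random great circle $\Gamma$. The angle between two independent uniform points of $\Gamma$ is uniform on $[0,\pi]$. Hence
\[
 \E\,h(\Gamma)^2=\iint k(x,y)h(x)h(y)\,d\sigma(x)\,d\sigma(y),
\]
where $k(x,\cdot)$ is the probability density proportional to $(\sin\omega)^{2-d}$ and $\omega$ is the angle between $x$ and $y$. Define $k_s$ by replacing $\sin\omega$ in $k$ with $\max\{\sin\omega,s\}$, where $s=\delta^{1/d}$. Then $k_s(x,\cdot)$ is $C_ds^{1-d}$-Lipschitz and $\int|k-k_s|\,d\sigma(y)\le\frac2\pi\arcsin s\le s$. By \eqref{Eq:Lip},
\[
 \E\,h(\Gamma)^2\le2Ms+C_d\delta s^{1-d}\le C_dM\delta^{1/d}.
\]

For a random basis $v_1,\dots,v_d$,
\[
 \E\prod_{i<d}f(v_i)-1=\sum_{i<d}\E\Bigl[h(v_i)\prod_{j<i}f(v_j)\Bigr].
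\]
Given all $v_j$ with $j\notin\{i,d\}$, the vector $v_i$ is uniform on a great circle, and this circle is uniformly distributed. So each summand has absolute value at most $M^{d-2}\,\E|h(\Gamma)|\le C_dM^{d-1}\delta^{1/(2d)}$. This tends to $0$ with $\delta$, because $\theta(d-1)^2<1/(2d)$. For small $\delta$ there are therefore orthonormal vectors $v_1,\dots,v_{d-1}$ with all $f(v_i)>0$. Each is within $\tau$ of a point of $N$, and these points have coherence at most $2\tau$.
\end{proof}

\subsection{Notes on the Jacobian matrix estimator}

By Proposition \ref{Pr:Corner}, there are $\varepsilon$-dense samples of the cube for which every admissible pair $(R,\alpha)$ gives $C_J\ge Ld^2/6$. (The sample constructed in its proof does not depend on $\alpha$.) Even if only interior points had to satisfy \eqref{Eq:Orth}, Proposition \ref{Pr:Slab} would give $C_J\ge Ld^{3/2}/3$ in the worst case.

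These inequalities limit the guarantee \eqref{Eq:CJ}. They are not lower bounds on the actual error. For the actual error we record a simple example, in which $k_{max}$ and $r_{max}$ are the neighbor count and the search radius of \cite{LNV}.

\begin{proposition}
Let $U$ be the open unit ball and $\varepsilon\le1/d$. There are a sample $X$ and a function $F:U\to\R^c$ such that Assumptions 1--4 of \cite{LNV} hold for $\widehat J=0$, with $R=1/3$ and any $\alpha$, the training loss is zero, and $\|J(0)\|=\sqrt{cd}\,L\varepsilon/(6\pi)$.
\end{proposition}
\begin{proof}
Put $h=\varepsilon/3$. Let $Y$ be a maximal union of cosets of $h\Z^d$ at mutual distance greater than $h$. Then $Y$ is $h$-dense. Let $X$ be the set of all vertices of those cubes $y+[0,h]^d$, $y\in Y$, that lie in $U$.

If $y\in Y$ and $\|y\|\le1-h$, then $y\in X$: the cube at $y$ whose edges point toward the coordinate hyperplanes has vertices of squared norm at most $(1-h)^2+dh^2<1$. Hence $X$ is $3h$-dense for $U$. The other sample points within distance $h$ of $x\in X$ all have the form $x\pm he_i$, and every $i$ occurs. For $k_{max}=2d$ and $r_{max}$ slightly larger than $h$, these are exactly the training neighbors.

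Let every coordinate of $F$ be $\frac{Lh^2}{4\pi^2}\sum_i\sin(2\pi x(i)/h)$. The Hessians have norm at most $L$, all training differences vanish, and all entries of $J(0)$ equal $Lh/(2\pi)$.
\end{proof}

Thus no argument can reduce the constant below order $\sqrt{cd}\,L$ under these assumptions. In particular, \eqref{Eq:CJ} cannot be independent of $c$ when $L$ bounds each Hessian separately: the Taylor estimates in \cite{LNV} need $\sqrt c\,L$ in place of $L$.

\section{The optimal order in the dimension: A proof}

We now prove the upper bound in \eqref{Eq:Main}. Near each vector of a dilated random basis there are exponentially many sample points. We show that one of them has a displacement that is uniformly small along all the other basis vectors.

\subsection{One random slab}

In the next two lemmas, $T$ is a finite nonempty $r$-separated subset of the closed unit ball of a Euclidean space, $0<r\le1$, $K\ge1$, and $g$ is a standard Gaussian vector. Put
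\[
 T_g=\{x\in T:|\ip gx|\le K\}.
\]

\begin{lemma}\label{Lm:Miss}
If $|T|=M\ge2$, then
\[
 \Prob(T_g=\emptyset)\le\exp\Bigl(1-\frac{K^2}2-ar\sqrt{\log(M/2)}\Bigr).
\]
\end{lemma}
\begin{proof}
For $\xi\in\{\pm1\}^T$, let
\begin{align*}
 A_\xi&=\{g:\xi_x\ip gx>0\text{ for all }x\in T\},\\
 A'_\xi&=\{g:\xi_x\ip gx>K\text{ for all }x\in T\}.
\end{align*}
The sets $A_\xi$ are disjoint, and the event $T_g=\emptyset$ is the union of the $A'_\xi$. Fix $\xi$ with $A'_\xi\ne\emptyset$, and write $\gamma(A_\xi)=\Phi(-t)$, where $0\le t<\infty$.

The function $\psi(g)=\max_{x\in T}\ip g{-\xi_xx}$ is $1$-Lipschitz and negative on $A_\xi$. By (P1), $\Prob(\psi>s)\le\Phi(t-s)$ for $s\ge0$, so $\E\psi\le t+1$. At least $M/2$ points of $T$ have the same sign $\xi_x$, so (P2) gives
\[
 t\ge ar\sqrt{\log(M/2)}-1.
\]
The $K$-neighborhood of $A'_\xi$ lies in $A_\xi$. By (P1) again,
\[
 \gamma(A'_\xi)\le\Phi(-t-K)\le e^{-Kt-K^2/2}\,\gamma(A_\xi).
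\]
Now use $Kt\ge t$ and sum over $\xi$.
\end{proof}

\begin{lemma}\label{Lm:Loss}
The random variable $\ell=\log\bigl(|T|/\max\{|T_g|,1\}\bigr)$ satisfies $\E\,\ell^2\le Cr^{-4}e^{-K^2/2}$.
\end{lemma}
\begin{proof}
Let $q=|T_g|/|T|$, so that $\ell>w$ implies $q<e^{-w}$. We have $\E(1-q)\le2e^{-K^2/2}$. For $0<w\le3$ we have $1-e^{-w}\ge w/4$, and Markov's inequality gives $\Prob(\ell>w)\le8e^{-K^2/2}/w$.

For $3<w<\log|T|$, put $M=\lfloor e^w/2\rfloor$, so that $\log(M/2)\ge w/4$. If $q<e^{-w}$, an independent uniformly random $M$-element subset of $T$ misses $T_g$ with probability at least $1-Mq\ge1/2$. Lemma \ref{Lm:Miss}, applied to this subset, yields
\[
 \Prob(\ell>w)\le2e\cdot e^{-K^2/2}e^{-ar\sqrt w}.
\]
For $w\ge\log|T|$ the probability is zero. Integrating $2w\,\Prob(\ell>w)$ over $w>0$ gives the claim.
\end{proof}

\subsection{Half of a random basis}

Fix the absolute constant $\kappa>0$ by $(2e\kappa^2)^{1/4}=e^{-7}$.

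\begin{lemma}\label{Lm:Half}
Let $m/2\le m'<m$ and $r,\eta\in(0,1]$. Let $T$ be an $r$-separated subset of the closed unit ball of $\R^m$ with $e^m\le|T|\le e^{3m}$. Let $v_1,\dots,v_m$ be a random basis, and let $P$ be the orthogonal projection onto the span of $v_1,\dots,v_{m'}$. Except with probability at most $\eta/m+Ce^{-am}$, there is $T'\subseteq T$ with $|T'|\ge e^{-m/2}|T|$ such that for all $x,y\in T'$:
\begin{enumerate}
\item[(i)] $\|P(x-y)\|\ge\kappa\|x-y\|$;
\item[(ii)] $\|Px\|\le\sqrt{m'/m}+1/25$;
\item[(iii)] $|\ip x{v_j}|\le C\sqrt{\log(2/(r\eta))/m}$ for $m'<j\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (P4), condition (i) holds for all pairs in $T$, except with probability at most $e^{6m}e^{-7m}$. Also by (P4), there is an absolute constant $\beta\in(0,1/4]$ such that each point violates (ii) with probability at most $2e^{-3\beta m}$. So at most $e^{-2\beta m}|T|$ points violate (ii), except with probability at most $2e^{-\beta m}$. By enlarging $C$ we may assume $e^{\beta m}\ge2$.

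Generate $v_m,v_{m-1},\dots,v_{m'+1}$ in this order as follows. Let $H_j$ be the orthogonal complement of $v_{j+1},\dots,v_m$. Given the past, let $g_j$ be a standard Gaussian vector in $H_j$, and set $v_j=g_j/\|g_j\|$. By (P3), all $\|g_j\|$ are at least $\sqrt m/2$, except with probability at most $Ce^{-am}$. Put
\[
 T_m=T,\qquad T_{j-1}=\{x\in T_j:|\ip{g_j}x|\le K\}.
\]
If distinct points of $T$ have projections onto $H_j$ at distance at least $\kappa r$, let
\[
 \ell_j=\log\frac{\max\{|T_j|,1\}}{\max\{|T_{j-1}|,1\}}.
\]
Otherwise let $\ell_j=0$. Which case occurs is known before $g_j$ is drawn. By Lemma \ref{Lm:Loss}, applied to the projection of $T_j$,
\[
 \E(\ell_j^2\mid g_{j+1},\dots,g_m)\le Cr^{-4}e^{-K^2/2}\le\beta^2\eta/4,
\]
once $K$ is a large enough absolute multiple of $\sqrt{\log(2/(r\eta))}$.

The conditional means of the $\ell_j$ are thus at most $\beta/2$. After subtracting them, the sum of the $\ell_j$ is a martingale with variance at most $m\beta^2\eta/4$. Chebyshev's inequality gives
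\[
 \Prob\Bigl(\sum_j\ell_j>\beta m\Bigr)\le\frac{m\beta^2\eta/4}{(\beta m/2)^2}=\frac\eta m.
\]

Suppose that none of the exceptional events occurs. Each $H_j$ contains the range of $P$, so by (i) every $\ell_j$ is given by the displayed formula. The sum telescopes, and since $e^{-\beta m}|T|>1$, we get $|T_{m'}|\ge e^{-\beta m}|T|$. All points of $T_{m'}$ satisfy (iii). Removing those that violate (ii) leaves at least
\[
 (e^{-\beta m}-e^{-2\beta m})|T|\ge e^{-2\beta m}|T|\ge e^{-m/2}|T|
\]
points.
\end{proof}

\subsection{A whole random basis}

Iterating Lemma \ref{Lm:Half} gives coordinate bounds that get worse as the remaining dimension shrinks. The following fixed change of basis evens them out.

\begin{lemma}\label{Lm:Haar}
Let $n\ge2$ and $2^{k-1}<n\le2^k$. Put $m_0=n$ and $m_s=2^{k-s}$ for $1\le s\le k$. There is an orthonormal basis $w_1,\dots,w_n$ of $\R^n$ such that all entries of $w_1$ equal $n^{-1/2}$ and, for each $0\le s<k$, the vectors $w_j$ with $m_{s+1}<j\le m_s$ have disjoint supports and entries of absolute value at most $2\sqrt{m_s/n}$.
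\end{lemma}
\begin{proof}
Split $\{1,\dots,n\}$ recursively into two blocks whose sizes differ by at most one, until only singletons remain. To each block of size $b\ge2$ assign a unit vector that is supported on the block, is constant on each of its two parts and has sum zero. Its entries are at most $\sqrt{2/b}$ in absolute value. Together with $w_1$, these $n-1$ vectors are orthonormal. List them by increasing depth.

Blocks at depth $p\le k-1$ have size $\lfloor n/2^p\rfloor$ or $\lceil n/2^p\rceil$, which is at least $n/2^{p+1}$. All blocks of depth at most $k-2$ are split, and those of depth $k-1$ have size $1$ or $2$. Hence depth $p=k-s-1$ receives exactly the indices $m_{s+1}<j\le m_s$, and its entries are bounded by $2\sqrt{2^p/n}\le2\sqrt{m_s/n}$.
\end{proof}

\begin{theorem}\label{Th:Cube}
Let $T$ be a $\frac1{25}$-separated subset of the closed unit ball of $\R^n$ with $|T|\ge e^{2n}$, and let $v_1,\dots,v_n$ be a random basis. With probability at least $1-1/(4n)$, some $x\in T$ satisfies
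\[
 \max_{1\le j\le n}|\ip x{v_j}|\le\frac C{\sqrt n}.
\]
\end{theorem}
\begin{proof}
By enlarging $C$ we may assume that $n$ is large. Take $m_s$ and $w_j$ from Lemma \ref{Lm:Haar}, and note that $m_s\ge n2^{-s}$. Let $S$ be the first index with $m_S\le(\log n)^2$. Let $P_s$ be the orthogonal projection onto the span of $v_1,\dots,v_{m_s}$. Put
\[
 r_s=\kappa^s/25,\qquad\eta_s=4^{-s}/16,
\]
and put $\rho_0=1$ and $\rho_s=(3/4)^{s-1}$ for $s\ge1$.

We construct sets $T=T^0\supseteq T^1\supseteq\dots\supseteq T^S$ such that $T^s$ depends only on the $v_j$ with $j>m_s$, has at least $e^{m_s}$ points, and satisfies
\[
 \|P_sx\|\le\rho_s,\qquad\|P_s(x-y)\|\ge r_s
\]
for distinct $x,y\in T^s$.

Given the $v_j$ with $j>m_s$, the remaining vectors form a random basis of the range of $P_s$. If necessary, discard points of $T^s$ until $\lfloor e^{3m_s}\rfloor$ remain. Apply Lemma \ref{Lm:Half} to $\rho_s^{-1}P_sT^s$ with $m=m_s$, $m'=m_{s+1}$, $r=r_s$ and $\eta=\eta_s$, and let $T^{s+1}$ correspond to $T'$. Separation follows from (i). For $s\ge1$ we have $m_{s+1}=m_s/2$, which gives the required cardinality and, by (ii) and $2^{-1/2}+1/25<3/4$, the norm bound. For $s=0$ at least $e^{3n/2}$ points remain, and the norm bound is trivial.

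For large $n$, the construction fails with probability at most
\[
 \sum_{s<S}\Bigl(\frac{\eta_s}{m_s}+Ce^{-am_s}\Bigr)
 \le\frac1{8n}+Cke^{-a(\log n)^2}\le\frac1{4n}.
\]
Suppose that it succeeds, and pick $x\in T^S$. By (iii), for $s<S$,
\[
 |\ip x{v_j}|\le C\rho_s\sqrt{\frac{s+1}{m_s}}\qquad(m_{s+1}<j\le m_s).
\]
Moreover, $|\ip x{v_j}|\le\rho_S$ for $j\le m_S$. Put $v'_i=\sum_jw_j(i)v_j$. For each $i$, at most one index $j$ in each range $m_{s+1}<j\le m_s$ has $w_j(i)\ne0$. Lemma \ref{Lm:Haar} therefore gives
\[
 |\ip x{v'_i}|\le\frac C{\sqrt n}\sum_{s<S}\rho_s\sqrt{s+1}
 +\frac{2\rho_Sm_S^{3/2}}{\sqrt n}.
\]
The sum is bounded by an absolute constant. So is $\rho_Sm_S^{3/2}$, because $2^S\ge n/(\log n)^2$ and $m_S\le(\log n)^2$. This proves the claim for $v'_1,\dots,v'_n$. The matrix $(w_j(i))$ is orthogonal and deterministic, so $v'_1,\dots,v'_n$ is itself a random basis.
\end{proof}

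\subsection{Nearly orthogonal neighbors}

\begin{theorem}\label{Th:Upper}
Let $R\ge75$, and let $X\subseteq\R^d$ be closed and $1$-dense for the ball of radius $R$ around $0$. Then $X$ contains $d$ nonzero points of norm at most $R$ and coherence at most
\[
 C\Bigl(\frac1{R\sqrt d}+\frac1{R^2}\Bigr).
\]
Consequently, $R(d,\alpha)\le C\sqrt d/\alpha$.
\end{theorem}
\begin{proof}
Put $\rho=R-25$ and $n=d-1$. For a random basis $v_1,\dots,v_d$, let $\mathcal E_i$ be the event that there is a vector $p$ with
\[
 \rho v_i+p\in X,\quad\|p\|\le25,\quad\max_{j\ne i}|\ip p{v_j}|\le\frac{C_1}{\sqrt d},
\]
where $C_1$ is a large absolute constant. This event is closed, hence measurable.

Condition on $v_i$. By comparison of volumes, a maximal $3$-separated subset of the ball of radius $24$ in $v_i^\perp$ has at least $8^n\ge e^{2n}$ points. For each of its points $z$, choose $p$ with $\rho v_i+p\in X$ and $\|p-z\|\le1$. These vectors $p$ have norm at most $25$, and their projections onto $v_i^\perp$ are at mutual distance at least $1$. The vectors $v_j$, $j\ne i$, form a random basis of $v_i^\perp$. Theorem \ref{Th:Cube}, applied to the projections divided by $25$, gives $\Prob(\mathcal E_i)\ge1-1/(4n)$.

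Since $d/(4n)\le1/2$, there is a basis for which all $\mathcal E_i$ hold. Let $u_i=\rho v_i+p_i$ be the corresponding points of $X$. Then $R/3\le\|u_i\|\le R$, and for $i\ne j$,
\begin{align*}
 |\ip{u_i}{u_j}|&\le\rho|\ip{p_i}{v_j}|+\rho|\ip{p_j}{v_i}|+|\ip{p_i}{p_j}|\\
 &\le2C_1R/\sqrt d+625.
\end{align*}
This proves the coherence bound. The bound is at most $\alpha/d$ when $R$ is a large enough absolute multiple of $\sqrt d/\alpha$.
\end{proof}

Only density near the base point was used. Hence the theorem gives \eqref{Eq:Orth}, with $R=C\sqrt d/\alpha$, at every point of an $\varepsilon$-dense sample of $U$ whose distance from the boundary exceeds $R\varepsilon$. Together with Proposition \ref{Pr:Slab} and Theorem \ref{Th:Net}, it proves \eqref{Eq:Main}.

\begin{remark}
Applied to the cone over a net, Theorem \ref{Th:Upper} shows that every $\delta$-net of $S^{d-1}$ contains $d$ vectors of coherence at most $C(\delta/\sqrt d+\delta^2)$. (For $\delta>1/75$ this is trivial.) By Proposition \ref{Pr:Slab}, the best coherence that can be guaranteed has order $\delta^2$, uniformly for $\sqrt{8/d}\le\delta\le1$. By Theorem \ref{Th:Net}, it has order $\delta$ when $d$ is fixed and $\delta\to0$.
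\end{remark}

\section{Conclusion and future work}

For arbitrary $\varepsilon$-dense samples and fixed $\alpha$, the near-orthogonality assumption of \cite{LNV} costs a radius of order $\sqrt d\,\varepsilon$ in the interior and of order $d\,\varepsilon$ at the corners of a cube. Neither order can be lowered. In fixed dimension the interior radius has order $\varepsilon/\alpha$, owing to an obstruction that affects only complete bases.

The joint order of $R(d,\alpha)$ remains open. We have not optimized the power $d^7$ in Theorem \ref{Th:Net} or the exponent $\theta$ in Proposition \ref{Pr:Last}, and we do not know whether $\limsup_{d\to\infty}R(d,\alpha)/\sqrt d$ stays bounded as $\alpha\to0$.

\end{document}
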